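# THE COST OF PRESERVING SIMPLE RANDOM SAMPLING IN THE INTEGRATION OF MANY SURVEYS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider $m$ surveys with fixed sample sizes and arbitrarily overlapping frames, coordinated so as to minimize the expected number of distinct units contacted. We compare two minima. In the first, each survey need only give equal inclusion probabilities to the units of its frame. In the second, each must use simple random sampling without replacement (SRSWOR). For unstratified surveys, or surveys with a common stratification, the largest possible ratio of the second minimum to the first is $\sqrt{\pi\ln m}+O(1)$. The lower bound holds even if SRSWOR is relaxed to the Sen–Yates–Grundy condition on pairs of units. With any number of such surveys, the worst ratio is $n+O(1)$ when sample sizes are at most $n$, and $\ln(1/f)+O(1)$ when sampling fractions are at least $f$. If each survey has its own stratification and must sample its strata independently, the worst ratio is $(1+o(1))\ln m$, and permanent random numbers achieve this guarantee. The results concern worst cases, and we do not claim that our new selection algorithm is computationally efficient.

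## 1. INTRODUCTION

This article concerns the positive coordination of samples for several surveys. Our criterion is the expected number of units that belong to at least one sample, which measures the cost of first contacts. For two surveys, minimizing this number is the same as maximizing the expected overlap. We ask how much the cost must rise when the coordination preserves the entire SRSWOR design of each survey, rather than only its sample size and first-order inclusion probabilities.

The problem goes back to Keyfitz (1951). Mitra and Pathak (1984) and Krishnamoorthy and Mitra (1987) studied the optimal integration of two or three surveys. Makur and Singh (2024) treated any number of samples of size one, a case in which higher-order inclusion probabilities play no part. Ernst and Paben (2002) coordinated two stratified surveys under first-order constraints.

Mach, Reiss and Şchiopu-Kratina (2005) required the inclusion probabilities of all orders. They reduced the problem for two SRSWOR designs to a small transportation problem and solved it by the Northwest Corner Rule (NWCR). Their Remark 2 proposes an extension to more surveys, and they leave changes of stratification open. Their reduction describes a sample by a single count, which suits frames that overlap in one common pool. Our lower bounds show what any extension to general frames must pay.

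The closest recent work is that of Sun and Li (2026). They use the same criterion for SRSWOR on arbitrary frames, and they bound the cost of independence between strata for two stratifications. With two surveys, the ratio we study cannot exceed 2. We know of no earlier determination of its growth with the number of surveys.

Table 1 gives our results. The first three rows refer to a single stratum, or to a stratification common to all surveys. In the last row, preserving a design includes preserving the independence of its strata.

**Table 1. Worst-case factor by which preserving the designs raises the minimum cost**

| Class of problems | Lower bound | Upper bound |
|---|---|---|
| $m$ surveys, $m$ large | $\sqrt{\pi\ln m}-3$ | $\sqrt{\pi\ln m}+8$ |
| Any number of surveys, sample sizes at most $n$ | $n$ | $n+6$ |
| Any number of surveys, sampling fractions at least $f$ | $\ln(1/f)$ | $\ln(1/f)+8$ |
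| $m$ differently stratified surveys, $m$ large | $\ln m-3\ln\ln m-2$ | $\ln m+1$ |

Two familiar ideas from the set covering problem underlie the proofs: random instances for lower bounds, and repeated randomized rounding followed by repair for upper bounds (see Williamson and Shmoys (2011) for background). Here the samples must also have prescribed distributions. This leads us to superpose first-order selections that are thinned at decreasing rates. The same rates appear in the lower bound, and they account for the constant $\sqrt\pi$.

Section 2 formulates the problem and prepares the tools. Section 3 proves the main lower bound (Theorem 1). Section 4 gives the matching algorithm (Theorem 2) and the two middle rows of Table 1 (Theorem 3). Section 5 treats permanent random numbers (PRN) and different stratifications (Theorem 4). Two calculations are deferred to the Appendix.

## 2. THE TRANSPORTATION PROBLEM FOR SEVERAL SURVEYS

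Survey $j$ has a finite frame $A_j$ of size $N_j$, a sample size $1\le n_j\le N_j$ and a sampling fraction $f_j=n_j/N_j$. A *selection* is a joint distribution of samples $s_j\subseteq A_j$ with $|s_j|=n_j$. Its *cost* is $E|\bigcup_j s_j|$.

**Definition 1:** A selection is *first-order* if $P(i\in s_j)=f_j$ for all $j$ and all $i\in A_j$. It is *second-order* if, in addition,

$$P(i\in s_j,\ i'\in s_j)\le P(i\in s_j)\,P(i'\in s_j)\quad\text{for all } j \text{ and all } i\ne i'. \tag{SYG}$$

It is *exact* if every $s_j$ is an SRSWOR sample. We denote the minimum costs in these three classes by $K_1$, $K_2$ and $K_\infty$. ■

Condition (SYG) is the usual sufficient condition for the Sen–Yates–Grundy variance estimator to be nonnegative, and SRSWOR satisfies it. The number $K_\infty$ is the value of a transportation problem with one marginal for each survey. Put $p_i=\max\{f_j:i\in A_j\}$, with $p_i=0$ for units in no frame, and $K_0=\sum_i p_i$. Every first-order selection contacts unit $i$ with probability at least $p_i$, so

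$$K_0\le K_1\le K_2\le K_\infty .$$

Under a common stratification, each of these quantities is a sum over strata, and the strata can be treated independently. We therefore work in one stratum until Section 5.

**Example 1:** Let $A_1=\{1,2,3,4\}$, $n_1=2$, $A_2=\{1,2\}$ and $n_2=1$. Choose $s_1=\{1,3\}$ or $\{2,4\}$ with equal probability, and put $s_2=s_1\cap A_2$. This gives $K_1=2$. Under SRSWOR, $s_1$ misses $A_2$ with probability $1/6$, and the NWCR gives $K_\infty=13/6$. ■

**Remark 1:** The bound $K_0$ can be unattainable for reasons unrelated to higher-order probabilities. Samples of size one from $\{1,2\}$, $\{1,3\}$ and $\{2,3\}$ have $K_0=3/2$ and $K_1=K_\infty=2$. This is why we compare $K_\infty$ with $K_1$. ■

Throughout, $g(y)=1-e^{-y}$ and $g(\infty)=1$. For $\ell>0$, define

$$b_c=\frac{\ell}{c(c+1)}\quad(c\ge1),\qquad \gamma(\ell)=\sum_{c\ge1}g(b_c).$$

Note that $\sum_{c\ge n}b_c=\ell/n$. The following estimate is proved in the Appendix.

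**Proposition 1:** $\sqrt{\pi\ell}-2\le\gamma(\ell)\le\sqrt{\pi\ell}$. ■

For the lower bounds we use a case of the classical inequality for weak majorization (Marshall, Olkin and Arnold (2011)).

**Lemma 1:** Let $y_1\ge\dots\ge y_k$ and $a_1,\dots,a_q$ belong to $[0,\infty]$, with $q\le k$. If $\sum_{c=d}^k y_c\ge\sum_{c=d}^q a_c$ for $d=1,\dots,q$, then $\sum_c g(y_c)\ge\sum_c g(a_c)$.

**Proof:** Fix $u>0$, and let $d-1$ be the number of $y_c$ exceeding $u$. Then

$$\sum_c\min\{y_c,u\}=(d-1)u+\sum_{c\ge d}y_c\ge\sum_c\min\{a_c,u\}.$$

The inequality follows from the hypothesis if $d\le q$, and from $(d-1)u\ge qu$ otherwise. Now use $g(y)=\int_0^\infty\min\{y,u\}e^{-u}\,du$. ■

For the upper bounds we need to turn a rough approximation to SRSWOR into SRSWOR itself. A *Bernoulli sample at rate $p$* includes each unit independently with probability $\min\{1,p\}$.

**Proposition 2:** Let $\mu$ be the SRSWOR design for $n$ units out of $N$, and let $f=n/N$. Let $B'$ and $B''$ be independent Bernoulli samples from the frame at rate $3f$, and put $\delta=P(|B'|<n)$.

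(a) $\delta^2\le 6^{-n}/9$.

(b) Let $F$ be a random sample of size $n$, independent of $(B',B'')$, with $P(F=s)\le4^n\mu(s)$ for every sample $s$. Using additional randomization, we can select from $F\cup B'\cup B''$ a sample whose distribution is $\mu$.

**Proof:** (a) If $3f\ge1$, then $\delta=0$. Otherwise Markov's inequality gives

$$\delta\le3^{n-1}E\,3^{-|B'|}=3^{n-1}(1-2f)^N\le3^{n-1}e^{-2n}.$$

Squaring and using $e^4>54$ proves (a).

(b) Form a list of candidates. It contains $F$, a uniformly chosen $n$-subset of $B'$ if $|B'|\ge n$, and likewise one of $B''$. Each of the last two candidates has distribution $\mu$, given that it exists.

Choosing from this list is a transportation problem. By the supply–demand theorem (Gale (1957)), we can choose a candidate with distribution $\mu$ if and only if

$$P(\text{all candidates belong to }\mathcal F)\le\mu(\mathcal F)$$

for every family $\mathcal F$ of samples. Write $u=\mu(\mathcal F)$ and $h(u)=(\delta+(1-\delta)u)^2$. By independence, the left side is at most $\min\{1,4^nu\}\,h(u)$.

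Put $u_0=4^{-n}$. By (a), $\delta+u_0\le2^{-n}/3+2^{-n}/2$, so $h(u_0)\le u_0$. For $u\le u_0$ we obtain $4^nu\,h(u)\le4^nu\,h(u_0)\le u$. On $[u_0,1]$, the convex function $h(u)-u$ is nonpositive at both endpoints, and hence throughout. The condition therefore holds. ■

We will verify the hypothesis of (b) through the inequality $\binom Nn\le(eN/n)^n$, which says that

$$f^n\le e^n\mu(s). \tag{1}$$

In particular, suppose that $F$ contains $n$ independent uniform draws, made with replacement. Then $P(F=s)\le f^n\le4^n\mu(s)$, however $F$ is completed to size $n$.

## 3. A LOWER BOUND ON THE COST

### 3.1 Notation and Definitions

Consider a population of $k$ clusters, each with $M$ units, and fix a positive integer $r<M$. For $n\le r$, a frame of *type $n$* contains exactly $n$ units from each cluster. A survey on such a frame is given sample size $n$, so its sampling fraction is $1/k$.

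Any collection of these surveys has a cheap first-order selection. Choose one cluster uniformly, and let every survey take the units of its frame in that cluster. Thus

$$K_1=K_0=\frac1k\Big|\bigcup_jA_j\Big|\le M. \tag{2}$$

Example 1 is of this form, with $k=2$. Under a second-order selection, on the other hand, a sample of type $n$ satisfies

$$P(\text{the sample meets fewer than }n\text{ clusters})\le k\binom n2k^{-2}\le\frac{n^2}{2k}. \tag{3}$$

For a set $S$ of units, let $\sigma_1\ge\dots\ge\sigma_k$ be the sizes of its intersections with the clusters. Define $y_c\in[0,\infty]$ and $Y_d(S)$ by

$$g(y_c)=\min\Big\{1,\frac{\sigma_c}{M-r}\Big\},\qquad Y_d(S)=\sum_{c=d}^k y_c .$$

The $y_c$ are nonincreasing, and

$$|S|\ge(M-r)\sum_c g(y_c). \tag{4}$$

**Lemma 2:** Let $S$ be fixed, and let $A$ be a uniformly chosen frame of type $n\le r$. For $1\le d\le k$,

$$P(A\cap S\text{ meets fewer than }d\text{ clusters})\ge e^{-nY_d(S)}.$$

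**Proof:** Within the cluster corresponding to $\sigma_c$, the frame avoids $S$ with probability

$$\prod_{a=0}^{n-1}\Big(1-\frac{\sigma_c}{M-a}\Big)_+\ge(1-g(y_c))^n=e^{-ny_c}.$$

These events are independent across clusters. Multiply over $c\ge d$. ■

### 3.2 Frames That Are Costly to Integrate

**Construction of the frames.** For large $m$, put

$$L=\ln m,\qquad r=\lceil L^2\rceil,\qquad M=r^2,\qquad k=m^2,\qquad \ell=L-10\ln L.$$

For each $n=1,\dots,r$, draw $\lfloor m/r\rfloor$ frames of type $n$, all uniformly and independently. Repeat some of them, if necessary, to obtain exactly $m$ surveys.

**Theorem 1:** For every sufficiently large $m$, there are $m$ surveys with a common sampling fraction such that $K_1=K_0$ and

$$K_\infty\ge K_2\ge\big(\sqrt{\pi\ln m}-3\big)K_1 .$$

**Proof:** Call a set $S$ *adequate* if $A_j\cap S$ meets at least $n_j$ clusters for every $j$. Put

$$\beta=(M-r)\sum_{c=1}^r g(b_c)\le r^3 .$$

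We first show that, for some outcome of the construction, every adequate set has at least $\beta$ units.

Fix $S$ with $|S|<\beta$. By (4) and Lemma 1, there is an $n\le r$ such that

$$Y_n(S)<\sum_{c=n}^r b_c<\ell/n .$$

Apply Lemma 2 with $d=n$. Each frame of type $n$ prevents $S$ from being adequate with probability at least $e^{-\ell}=L^{10}/m$. Hence

$$P(S\text{ is adequate})\le\exp\big(-\lfloor m/r\rfloor L^{10}/m\big)=\exp\big(-(1+o(1))L^8\big).$$

There are at most $(kM+1)^{r^3}=\exp(O(L^7))$ sets with fewer than $\beta$ units. With probability tending to one, none of them is adequate. Fix frames with this property.

Now consider any second-order selection on these frames. By (3), with probability at least $1-mr^2/(2k)$, every $s_j$ meets $n_j$ clusters. In that event $\bigcup_j s_j$ is adequate. Using (2) and $\sum_{c>r}g(b_c)\le\ell/(r+1)$, we obtain

$$\frac{K_2}{K_1}\ge\Big(1-\frac{r^2}{2m}\Big)\Big(1-\frac1r\Big)\Big(\gamma(\ell)-\frac{\ell}{r+1}\Big).$$

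Since $\sqrt L-\sqrt\ell\to0$, Proposition 1 shows that the right side is at least $\sqrt{\pi L}-2-o(1)$. ■

**Remark 2:** The theorem tolerates large departures from SRSWOR. If the right side of (SYG) is multiplied by $\sqrt m$, the term $r^2/(2m)$ becomes $r^2/(2\sqrt m)$, and the conclusion is unchanged. ■

## 4. ATTAINING THE BOUND

### 4.1 Simultaneous Selection

Suppose that each unit belongs to at most $m$ frames, where $m\ge2$. The total number of surveys may be larger. In this subsection the $b_c$ are defined with $\ell=\ln m$.

**Selection Algorithm 1:** Start with any first-order selection $X$.

1. For $c=0,1,2,\dots$, draw independent copies $(t_j^c)_j$ of $X$. In each round $c\ge1$, independently mark each unit of the population with probability $g(b_c)$. Round $c\ge 1$ is *successful* for survey $j$ if $t_j^c$ contains a unit marked in that round.

2. Give each unit two further independent numbers $U_i'$ and $U_i''$, uniform on $[0,1]$. Put $B_j'=\{i\in A_j:U_i'\le3f_j\}$, and define $B_j''$ in the same way from the $U_i''$.

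3. Let $G_j$ be the event that survey $j$ has at least $n_j$ successful rounds. On $G_j$, take the first $n_j$ of them. In each such round $c$, draw uniformly one of the units of $t_j^c$ marked in that round. Add units from $t_j^0$ until there are $n_j$ distinct units, and call the result $F_j$. Obtain $s_j$ by applying Proposition 2(b), conditionally on $G_j$, to $F_j$, $B_j'$ and $B_j''$.

4. If $G_j$ fails, take the first of the sets $B_j'$, $B_j''$, $A_j$ that has at least $n_j$ units. Select $s_j$ from it by SRSWOR. ■

Since $\sum_c g(b_c)<\infty$, almost surely only finitely many rounds have any marks. The next estimate, proved in the Appendix, explains the choice of marking rates.

**Lemma 3:** $P(G_j\text{ fails})\le\dfrac{e}{2m}\,(2e)^{n_j}$. ■

**Theorem 2:** Suppose that each unit belongs to at most $m$ frames, $m\ge2$.

(a) Selection Algorithm 1 gives an exact selection.

(b) If $X$ contacts unit $i$ with probability $v_i$, the algorithm contacts it with probability at most $(\sqrt{\pi\ln m}+8)v_i$. In particular,

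$$K_\infty\le\big(\sqrt{\pi\ln m}+8\big)K_1 .$$

**Proof:** (a) The set $t_j^c$ always has $n_j$ units. Given this set, round $c$ is therefore successful with probability $1-e^{-n_jb_c}$, so conditioning on success does not change the distribution of $t_j^c$.

Given success and $t_j^c$, the unit drawn is uniform on $t_j^c$, by the symmetry of the marks. Given success alone, it thus equals any specified unit of $A_j$ with probability $f_j/n_j=1/N_j$. The rounds are independent. Consequently, given the pattern of successes for survey $j$, the draws in step 3 are independent and uniform on $A_j$.

The sets $B_j'$ and $B_j''$ are independent of $G_j$ and $F_j$. By (1), Proposition 2(b) applies conditionally on $G_j$ and gives an SRSWOR sample. Conditionally on the failure of $G_j$, step 4 is invariant under permutations of $A_j$, so it also gives an SRSWOR sample.

(b) A contacted unit $i$ must fall under one of four cases.

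- It belongs to some $t_j^0$. This has probability $v_i$.
- For some $c\ge1$, it belongs to some $t_j^c$ and is marked in round $c$. This has probability at most $\gamma(\ell)v_i$.
- It belongs to some $B_j'$ or $B_j''$. This has probability at most $6p_i$.
- Some survey selects it in step 4 after finding both Bernoulli samples too small.

By Lemma 3 and Proposition 2(a), survey $j$ reaches the last situation with probability at most

$$\frac{e}{18m}\Big(\frac{2e}{6}\Big)^{n_j}\le\frac1m .$$

It then selects $i\in A_j$ with probability $f_j\le p_i$. At most $m$ frames contain $i$, so the last case has probability at most $p_i$. Since $p_i\le v_i$, the total is at most $(\gamma(\ell)+8)v_i$. Proposition 1 completes the proof. ■

Because (b) holds unit by unit, the same factor applies when units have unequal nonnegative contact costs.

### 4.2 Applications

The frames in Theorem 1 have growing sample sizes and vanishing sampling fractions. Both features are necessary.

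**Theorem 3:** Allow any finite number of surveys.

(a) For each integer $n\ge1$, the supremum of $K_\infty/K_1$ over problems with all $n_j\le n$ lies between $n$ and $n+6$. The same holds for $K_2/K_1$.

(b) For each $0<f\le1$, the supremum of $K_\infty/K_1$ over problems with all $f_j\ge f$ lies between $\ln(1/f)$ and $\ln(1/f)+8$.

**Proof:** For the upper bounds, let $X$ be an optimal first-order selection, and form $B_j'$ and $B_j''$ as in step 2. The union of all these Bernoulli samples has expected size at most $6K_0$.

*Upper bound in (a).* Take $n$ independent copies of $X$. For survey $j$, draw one unit uniformly from its sample in each of the first $n_j$ copies. Complete these draws to a set of size $n_j$, using its sample in the first copy. By (1), Proposition 2(b) applies. The cost is at most $nK_1+6K_0$.

*Upper bound in (b).* Put $\rho_j=f_j(1+\ln(1/f_j))\le1$. Using a third uniform number for each unit, shared by all surveys, form Bernoulli samples $B_j\subseteq A_j$ at rates $\rho_j$. Their union has expected size at most $(1+\ln(1/f))K_0$.

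If $|B_j|\ge n_j$, let $F_j$ be a uniformly chosen $n_j$-subset of $B_j$. Otherwise complete $B_j$ to a set $F_j$ of size $n_j$, using one copy of $X$ shared by all surveys. For any sample $s$,

$$P(B_j\subseteq s)\le e^{-\rho_j(N_j-n_j)}=e^{-n_j(\ln(1/f_j)+1-\rho_j)}\le f_j^{\,n_j}.$$

By (1), $P(F_j=s)\le(1+e^{n_j})\mu(s)\le4^{n_j}\mu(s)$. Proposition 2(b) gives an exact selection of cost at most $K_1+(7+\ln(1/f))K_0$.

For the lower bounds, use the population of Section 3.1 with $r=n$, and run one survey on *every* frame of type $n$. Given a selection, let $S$ be the union of its samples. Let $A$ be an independent uniformly chosen frame, and let $s_A$ be its sample. Since $s_A\subseteq A\cap S$, Lemma 2 gives

$$E\,e^{-nY_d(S)}\le P(s_A\text{ meets fewer than }d\text{ clusters}). \tag{5}$$

*Lower bound in (a).* Fix $M>n$ and $a>0$, and let $k\ge n$. For any second-order selection, (3), (5) and Markov's inequality give

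$$P\big(Y_n(S)<na\big)\le e^{n^2a}\,\frac{n^2}{2k}.$$

When $Y_n(S)\ge na$, Lemma 1 applies with $a_1=\dots=a_n=a$, and (4) gives $|S|\ge(M-n)\,n\,g(a)$. Use (2), let $k\to\infty$, and then let $a,M\to\infty$.

*Lower bound in (b).* Take $k=\lfloor1/f\rfloor$ and $M=n^2$, with $n\ge2$. All sampling fractions equal $1/k\ge f$. For an exact selection, the right side of (5) is at most $2^k((d-1)/k)^n$. Taking $d=1$ shows that $Y_1(S)=\infty$ almost surely. For $0<\theta<1$ and $2\le d\le k$, Markov's inequality gives

$$P\Big(Y_d(S)<\theta\ln\frac{k}{d-1}\Big)\le2^k\Big(\frac{d-1}{k}\Big)^{(1-\theta)n}.$$

These bounds tend to zero as $n\to\infty$. With probability tending to one, Lemma 1 therefore applies with $a_1=\infty$ and $a_c=\theta\ln(c/(c-1))$ for $2\le c\le k$. By (2) and (4),

$$\liminf_{n\to\infty}\frac{K_\infty}{K_1}\ge1+\sum_{c=2}^k\big(1-(1-1/c)^\theta\big).$$

As $\theta\to1$, the right side tends to $\sum_{c=1}^k1/c\ge\ln(k+1)>\ln(1/f)$. ■

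**Remark 3:** Special patterns of frames can be much cheaper. Consider a repeated survey with constant sample size, in which no unit returns after leaving the frame. Between successive frames insert their union, and apply the births-only and deaths-only updates of Mach et al. (2005).

Each new contact after the first occasion is then a sampled birth or the replacement of a sampled death. Unit $i$ accounts for at most $p_i$ expected contacts when it first appears, and at most $p_i$ when it dies. Hence $K_\infty\le2K_0$ in this case. ■

## 5. COMPARISON WITH PERMANENT RANDOM NUMBERS

We now let each survey have its own stratification, with a fixed positive sample size in each stratum. A first-order selection has these sample sizes and gives equal inclusion probabilities within each stratum. A second-order selection also satisfies (SYG) for all pairs of units, including pairs in different strata. An exact selection gives each survey independent SRSWOR samples in its strata. We define the minimum costs as before, and $p_i$ is the largest inclusion probability of unit $i$.

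Sequential SRSWOR gives each unit an independent uniform PRN and selects the units with the smallest PRNs in each stratum (Ohlsson (1995)). It is an exact selection. For one unit per stratum, part (a) below corresponds to the rounding of set covers by exponential clocks (Buchbinder, Naor and Schwartz (2018)). Part (b) shows that no other method improves the leading term.

**Theorem 4:** (a) For any $m$ stratified surveys, sequential SRSWOR has cost at most $(1+\ln m)K_0$.

(b) For every sufficiently large $m$, there are $m$ stratified surveys with a common frame and a common sampling fraction such that $K_1=K_0$ and

$$K_\infty\ge K_2\ge(\ln m-3\ln\ln m-2)K_1 .$$

**Proof:** (a) Fix a unit $i$. Suppose that survey $j$ selects $n$ of the $N$ units in the stratum containing $i$. It selects $i$ when the PRN of $i$ is below $\tau_j$, the $n$th smallest of the other $N-1$ PRNs. We put $\tau_j=1$ if $n=N$. In either case $E\tau_j=n/N\le p_i$.

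The variable $\tau_j$ is constant or has a log-concave beta density. Its survival function is therefore log-concave, so $P(\tau_j>a+u)\le P(\tau_j>a)P(\tau_j>u)$ for $a,u\ge0$. Put $H_j(a)=E(\tau_j-a)_+$. Integration over $u$ gives $H_j(a)\le-p_iH_j'(a)$ almost everywhere, and hence $H_j(a)\le p_ie^{-a/p_i}$.

The PRN of $i$ is independent of all the $\tau_j$. Taking $a=p_i\ln m$, we obtain

$$P(i\text{ is contacted})=E\max_j\tau_j\le a+\sum_jH_j(a)\le p_i(\ln m+1).$$

(b) Take $k=m^4$ clusters of $m$ units each. Every survey has $m$ strata and selects one unit per stratum. To form its strata, assign the units of each cluster to the $m$ strata by a uniformly chosen bijection. Do this independently for all clusters and surveys. Choosing one cluster uniformly as the sample of every survey shows that $K_1=K_0=m$.

Put $L=\ln m$ and $\lambda=L-3\ln L-1$. Call $S$ *adequate* if it contains, for every survey, a sample whose $m$ units lie in different clusters. Fix $S$ with $|S|\le\lambda m$, and let $x_c$ be the proportion of cluster $c$ that lies in $S$. Call a cluster *light* if $x_c\le1/L$. At most $L^2$ clusters are not light.

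For a given survey, let $Z$ count the strata that contain no unit of $S$ from a light cluster. If $S$ is adequate, then $Z\le L^2$. On the other hand, $1-x\ge e^{-x/(1-x)}$ gives

$$EZ=m\prod_{c\text{ light}}(1-x_c)\ge me^{-\lambda L/(L-1)}\ge me^{-\lambda-1}=L^3 .$$

We use three facts from Joag-Dev and Proschan (1983). A uniformly permuted vector is negatively associated. Independent negatively associated families are jointly so. For such a family, the expected product of nonnegative increasing functions of disjoint subfamilies is at most the product of their expectations.

Apply these facts to the indicators that the unit assigned to a given stratum from a given cluster lies in $S$. The variable $e^{-Z}$ is a product of increasing functions of these indicators, one for each stratum. Thus, for large $m$,

$$P(Z\le L^2)\le e^{L^2}Ee^{-Z}\le\exp\big(L^2-(1-e^{-1})L^3\big)\le e^{-L^3/2}.$$

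The $m$ stratifications are independent, so $S$ is adequate with probability at most $e^{-mL^3/2}$. There are at most $(m^5+1)^{mL}=\exp(O(mL^2))$ sets of size at most $\lambda m$. We can therefore fix stratifications for which none of them is adequate.

Under a second-order selection, the probability that some sample contains two units of one cluster is at most $mk\binom m2k^{-2}\le1/(2m)$. Outside this event the union of the samples is adequate. Hence $K_2\ge(1-1/(2m))\lambda m\ge(\lambda-1)m$. ■

**Remark 4:** Sequential SRSWOR cannot replace Selection Algorithm 1 in Theorem 2. Regard each stratum in the proof of (b) as a separate survey. Each unit then belongs to $m$ frames, and $K_\infty=K_1=m$ because all samples have size one. Sequential SRSWOR makes the same selection as before, so its cost is still at least $(\ln m-3\ln\ln m-2)K_1$. ■

## APPENDIX

**Proof of Proposition 1**

The function $\varphi(u)=g(\ell/u^2)$ is decreasing and bounded by 1. Integration by parts, followed by the substitution $v=1/u$, gives

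$$\int_0^\infty\varphi(u)\,du=2\ell\int_0^\infty e^{-\ell v^2}\,dv=\sqrt{\pi\ell}.$$

Since $\varphi(c+1)\le g(b_c)\le\varphi(c)$, we have

$$\sqrt{\pi\ell}-2\le\int_2^\infty\varphi(u)\,du\le\gamma(\ell)\le\int_0^\infty\varphi(u)\,du=\sqrt{\pi\ell}.\qquad■$$

**Proof of Lemma 3**

Write $n=n_j$, and let $R$ be the number of successful rounds. The rounds fail independently, with probabilities $z_c=e^{-nb_c}$. Put $z=z_n<1$. Markov's inequality gives

$$P(R\le n-1)\le z^{-(n-1)}Ez^R=z^{-(n-1)}\prod_{c\ge1}\big(z_c+(1-z_c)z\big).$$

For $c<n$ we have $z_c\le z$, so the corresponding factor is at most $2z$.

For $c\ge n$ we have $b_c\le b_n$, and convexity gives $e^{nb_c}-1\le(b_c/b_n)(e^{nb_n}-1)$. The corresponding factor is therefore

$$z_c\big(1+z(e^{nb_c}-1)\big)\le z_c\,(1+b_c/b_n)\le z_c\,e^{b_c/b_n}.$$

Finally, $\prod_{c\ge n}z_c=e^{-\ell}=1/m$ and $\sum_{c\ge n}b_c/b_n=n+1$. It follows that

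$$P(R\le n-1)\le\frac{2^{n-1}e^{n+1}}{m}=\frac{e}{2m}(2e)^n.\qquad■$$
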